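# A Convexity Barrier to Tuning-free and Efficient Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Wilcoxon loss behind the Rank Lasso is convex, scale equivariant and free of tuning. We ask whether another convex function of the residuals is uniformly more efficient, or even adapts to the unknown error distribution. The competing loss may be nonseparable, nonsmooth and different for every sample size. For Gaussian designs and errors with finite variance and Fisher information, we prove that no such improvement exists: a convex loss that is never less efficient than a given rank loss is never more efficient. We also characterize exactly the efficiencies that one convex loss can attain on countably many scale families, and show that maxima of rank losses attain them all. Partial adaptation is possible, but no convex loss is fully efficient on two scale families. Finally, over the log-concave errors for which least squares has efficiency at least $1/B$, the best guarantee available to any convex loss is exactly $1/B$.

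KEY WORDS: Adaptive estimation, Admissibility, Convex loss, Efficiency, Linear regression, Rank regression.

## 1 Introduction

We work with the linear model

$$\mathbf Y=\mathbf X\boldsymbol\beta_0+\boldsymbol\epsilon, \tag{1}$$

in which $\mathbf X$ is an $n\times p$ design and the errors are drawn independently from an unknown distribution $F$. Our subject is the class of estimators

$$\widehat{\boldsymbol\beta}\in\arg\min_{\boldsymbol\beta}L_n(\mathbf Y-\mathbf X\boldsymbol\beta), \tag{2}$$

where $L_n$ is a convex function on $\mathbb R^n$ chosen before the data are seen.

Wang et al. (2020) made a strong case for the Wilcoxon loss $\sum_{i\ne j}|r_i-r_j|$, one of the rank dispersions of Jaeckel (1972). Its gradient is completely pivotal, so a Lasso penalty level can be simulated. After a second stage, their estimator agrees with high probability with (2) fitted on the active covariates, whose efficiency at normal errors is $0.955$. Other choices in (2) include Huber's loss with a concomitant scale (Huber and Ronchetti, 2009), the composite quantile loss (Zou and Yuan, 2008) and the convoluted rank loss (Zhou et al., 2024). Since a good loss need not be a sum over observations, two questions arise.

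The first is whether the Wilcoxon loss can be uniformly improved without giving up convexity. There is a precedent: least squares is dominated by the convex normal-scores loss (Chernoff and Savage, 1958). Results of this type, from Hodges and Lehmann (1956) to the multivariate bound of Ding et al. (2026), compare two specified procedures. They do not say whether a third improves on both.

The second is whether a convex loss can adapt. Wang et al. (2020, Remark 5) noted that the optimal rank scores require the error density. Adaptive procedures estimate it (Beran, 1974; Stone, 1975; Bickel, 1982). More recently, Feng et al. (2024) identified the best separable convex loss for each density and learned it from pilot residuals, and Tu et al. (2026) studied optimal rank scores, allowing nonconvexity. A nonseparable loss might seem to make the pilot step unnecessary. For example, the maximum of several rank losses is convex, and the score it uses changes with $F$. Existing optimality results and barriers for convex losses (Bean et al., 2013; Feng et al., 2024; Compton and Schramm, 2026) concern separable losses. The maximin theory of Gastwirth (1966) concerns a fixed score. None of them covers this possibility.

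We answer both questions for the whole class (2).

- Every rank loss is admissible in asymptotic efficiency among convex losses (Theorem 2). This includes the Wilcoxon, normal-scores and absolute deviation losses. In particular, the Chernoff–Savage improvement cannot be repeated.

- The efficiencies that one convex loss can attain simultaneously are described by an explicit system of inequalities (Theorem 1). Full efficiency is possible on at most one scale family (Corollary 1), so a data-dependent step like that of Feng et al. (2024) cannot be absorbed into a fixed convex loss.

- Over log-concave errors with a bounded product of variance and Fisher information, no convex loss has a better worst-case efficiency than least squares (Theorem 3).

Section 2 develops the efficiency theory of a general convex loss. Section 3 gives the admissibility and worst-case results. Section 4 works out examples, and Section 5 discusses the scope of the conclusions. All proofs are in the Appendix.

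## 2 The methodology

### 2.1 Background

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $\|\cdot\|_2$ for the Euclidean norm. Let $\mathcal H\subset L^2(0,1)$ consist of the functions with integral zero, and let $\mathcal C\subset\mathcal H$ be the closed convex cone of nondecreasing functions. The standard normal distribution function and density are $\Phi$ and $\phi$.

Let $\mathcal F$ be the class of distributions $F$ with mean zero, finite variance $\sigma^2(F)$, an absolutely continuous density $f$ and finite Fisher information $I(F)$. Put

$$Q_F=F^{-1}\in\mathcal C,\qquad \ell_F=-f'/f,\qquad \psi_F=\ell_F\circ Q_F\in\mathcal H .$$

Then $\|Q_F\|^2=\sigma^2(F)$, $\|\psi_F\|^2=I(F)$ and $\langle\psi_F,Q_F\rangle=1$. For $s>0$, let $sF$ be the law of $s\epsilon$ when $\epsilon\sim F$. We call the scale family $\{sF:s>0\}$ the *shape* of $F$.

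For a score $\varphi\in\mathcal C\setminus\{0\}$, the *rank loss* is

$$D_\varphi(\mathbf r)=\langle\varphi,Q_{\mathbf r}\rangle=\sum_{i=1}^n r_{(i)}\int_{(i-1)/n}^{i/n}\varphi(u)\,du,$$

where $Q_{\mathbf r}$ is the empirical quantile function of $\mathbf r$. The score $2u-1$ gives a multiple of the Wilcoxon loss. The classical efficiency of $D_\varphi$ is the square of

$$\rho(\varphi,F)=\frac{\langle\varphi,\psi_F\rangle}{\|\varphi\|\,\|\psi_F\|}.$$

### 2.2 Efficiency of a general convex loss

The following conditions are in force throughout.

(C1) (Design) The rows of $\mathbf X$ are independent $N(\mathbf 0,\Sigma)$ vectors, independent of $\boldsymbol\epsilon$. The positive definite matrix $\Sigma$ and the dimension $1\le p\le n-1$ may depend on $n$.

(C2) (Loss) Each member of $L=(L_n)$ is a nonrandom convex function from $\mathbb R^n$ to $\mathbb R$. It satisfies $L_n(\mathbf r+c\mathbf 1)=L_n(\mathbf r)$ for all $c$, and $L_n(\mathbf r)\to\infty$ as $\|\mathbf r-\bar r\mathbf 1\|_2\to\infty$.

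(C3) (Errors) The errors are independent with common distribution $F\in\mathcal F$.

Condition (C2) says that the intercept has been profiled out, and it ensures that minimizers exist. It requires neither symmetry in the residuals nor any relation between different sample sizes. In a sparse model, $p$ should be read as the number of active covariates.

For a nonzero contrast $\mathbf a$, let

$$T_n=\max\ \frac{\sqrt n\,|\mathbf a^T(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)|}{(\mathbf a^T\Sigma^{-1}\mathbf a)^{1/2}},$$

the maximum being over all minimizers in (2). Define the *efficiency* $e_L(F)$ as the largest $e\ge0$ such that

$$\limsup_{n\to\infty}P(T_n>t)\le2\Phi\big(-t\sqrt{eI(F)}\big)\quad\text{for all }t>0. \tag{3}$$

For an asymptotically normal estimator, this is the usual efficiency relative to the information bound. The definition does not require a limit law to exist.

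Let $\mathbf Z$ be an $n\times(p-1)$ standard Gaussian matrix independent of $\boldsymbol\epsilon$, and put

$$M_n(\mathbf r)=\min_{\boldsymbol\gamma}L_n(\mathbf r-\mathbf Z\boldsymbol\gamma),\qquad \boldsymbol\nu(\mathbf r)=\frac{\nabla M_n(\mathbf r)}{\|\nabla M_n(\mathbf r)\|_2},\qquad C_n(F)=\frac1{\sqrt n}\sum_{i=1}^n\nu_i(\boldsymbol\epsilon)\ell_F(\epsilon_i).$$

We set $\boldsymbol\nu=\mathbf 0$ where the gradient vanishes or does not exist.

**Lemma 1.** *Let $e>0$. Then $e_L(F)\ge e$ if and only if $P\{C_n(F)<\sqrt{eI(F)}-\delta\}\to0$ for every $\delta>0$. In that case, $P(T_n>t)=2\mathrm E\,\Phi(-tC_n(F))+o(1)$ for every $t>0$.*

Thus efficiency is governed by the angle between the gradient of the loss and the likelihood score. By the Cauchy–Schwarz inequality, $e_L(F)\le1$. The next lemma is classical for fixed $p$ (Jaeckel, 1972).

**Lemma 2.** *Suppose $p=o(n)$ and $L_n=D_\varphi$. Then $\|\mathbf X(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)\|_2=o_P(\sqrt n)$ uniformly over minimizers, and $e_L(F)=\rho(\varphi,F)^2$.*

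### 2.3 The attainable efficiencies

Convexity links the behavior of a loss under different error distributions, because the gradient at a point with larger loss separates that point from all points with smaller loss.

**Lemma 3.** *Let $\mathcal A\subset\mathcal F$ be finite and nonempty, with $e_L>0$ on $\mathcal A$. There are $F\in\mathcal A$ and $\varphi\in\mathcal C$ with $\|\varphi\|\le1$ such that*

$$\langle\varphi,\psi_F\rangle\ge\sqrt{e_L(F)I(F)},\qquad \langle\varphi,Q_G\rangle\le\langle\varphi,Q_F\rangle\quad\text{for all }G\in\mathcal A .$$

**Theorem 1.** *Let $\mathcal G\subset\mathcal F$ be a union of shapes, and let $e:\mathcal G\to(0,1]$ be constant on each shape.*

*(i) If $e_L\ge e$ on $\mathcal G$, there are scores $g_F\in\mathcal C\setminus\{0\}$ such that, for all $F,G\in\mathcal G$,*

$$\rho(g_F,F)\ge\sqrt{e(F)},\qquad \langle g_G,Q_F\rangle\le\langle g_F,Q_F\rangle. \tag{4}$$

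*Given any one $F_*\in\mathcal F$ with $e_L(F_*)>0$, we can arrange (4) on $\mathcal G\cup\{F_*\}$ with $e(F_*)$ replaced by $e_L(F_*)$.*

*(ii) Conversely, suppose that (4) has a solution, $\mathcal G$ contains at most countably many shapes, and $p=o(n)$. Then $e_L\ge e$ on $\mathcal G$ for some $L$ in which each $L_n$ is a maximum of finitely many rank losses.*

For two shapes, represented by $F$ and $G$, the relative size of the two scores can be eliminated. System (4) is then solvable exactly when there are nonzero $\varphi_1,\varphi_2\in\mathcal C$ with $\rho(\varphi_1,F)\ge\sqrt{e(F)}$, $\rho(\varphi_2,G)\ge\sqrt{e(G)}$ and

$$\langle\varphi_1,Q_G\rangle\langle\varphi_2,Q_F\rangle\le\langle\varphi_1,Q_F\rangle\langle\varphi_2,Q_G\rangle. \tag{5}$$

The likelihood scores of two different log-concave shapes satisfy the strict reverse of (5).

**Corollary 1.** *No convex loss has efficiency one throughout two different shapes. In particular, a positively homogeneous convex loss is fully efficient at no more than one distribution in $\mathcal F$, up to scale.*

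**Remark 1.** The losses in Theorem 1(ii) keep the practical features of the Wilcoxon loss. They are scale equivariant and can be minimized by linear programming. One of their subgradients at $\boldsymbol\epsilon$ is among finitely many score vectors permuted by the ranks of $\boldsymbol\epsilon$. A penalty level dominating the corresponding gradient in $\boldsymbol\beta$ can therefore still be simulated from random permutations.

**Remark 2.** The second family of inequalities in (4) has the form of the revealed preference conditions of Afriat (1967) and Varian (1983). Suprema of rank functionals also appear in Kusuoka's (2001) representation of law-invariant coherent risk measures. That representation starts from one homogeneous functional of a distribution. In Theorem 1, no such functional is assumed. Homogeneity, symmetry and monotonicity of the scores all emerge from the efficiency requirement.

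## 3 Limits on efficiency improvement

### 3.1 Admissibility of rank losses

Example 2 below shows that, on a given pair of shapes, a convex loss can do what no rank loss can. Our main result says that every gain over a rank loss must be paid for at some other distribution.

**Theorem 2.** *Let $\varphi_0\in\mathcal C\setminus\{0\}$. If $e_L(F)\ge\rho(\varphi_0,F)^2$ for every $F\in\mathcal F$, then $e_L(F)=\rho(\varphi_0,F)^2$ for every $F\in\mathcal F$.*

For instance, a convex loss that beats the Wilcoxon loss at even one normal distribution is strictly worse than it somewhere in $\mathcal F$. The analogous statement for least squares is false, by the Chernoff–Savage theorem.

**Remark 3.** The following heuristic motivates the proof. Normalize $\|\varphi_0\|=1$ and move the quantile function with velocity $\psi_F-\langle\psi_F,\varphi_0\rangle\varphi_0$. For Wilcoxon scores, $F$ then follows a viscous Burgers equation. The motion preserves the rank dispersion and drives the entropy toward its constrained maximum. Uniformly higher efficiency forces the population version of the competing loss to be nondecreasing along the motion. It also forces the endpoint to minimize that loss among distributions with the same rank dispersion. The competing loss is therefore constant on this set. The proof replaces the flow by Ekeland's (1974) variational principle. Its entropy variation is that of Jordan et al. (1998), and maximum entropy under dispersion constraints was studied by Grechuk et al. (2009).

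### 3.2 Worst-case efficiency over log-concave errors

Each log-concave $F\in\mathcal F$ has its own fully efficient convex loss, namely $D_{\psi_F}$. One might hope that a single convex loss retains a fixed fraction of the information at all of them. For $B\ge1$, define

$$\mathcal L_B=\{F\in\mathcal F:\ F\text{ is log-concave and }\sigma^2(F)I(F)\le B\}.$$

**Theorem 3.** *Every convex loss satisfies $\inf_{F\in\mathcal L_B}e_L(F)\le1/B$. If $p=o(n)$, least squares attains this bound.*

Letting $B\to\infty$ shows that every convex loss has worst-case efficiency zero over the log-concave class. The unfavorable distributions in the proof are perturbations of the normal law whose extra information lies in a tail region that the loss cannot exploit.

## 4 Numerical examples

The examples apply (5). Decimal constants come from one-dimensional numerical integration, and each efficiency is required throughout the named shape.

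**Example 1 (room for improvement on 0.955).** The Wilcoxon loss is fully efficient for logistic errors and has normal efficiency $3/\pi\approx0.955$. Suppose another convex loss is also fully efficient for logistic errors. In (5), take $Q_F(u)=\log\{u/(1-u)\}$, $Q_G=\Phi^{-1}$ and $\varphi_1(u)=2u-1$. Since $\langle\varphi_1,Q_F\rangle=1$ and $\langle\varphi_1,Q_G\rangle=\pi^{-1/2}$, we obtain $\langle\varphi_2,Q_F-\sqrt\pi\,Q_G\rangle\le0$. Put

$$b=\langle Q_F,Q_G\rangle=\int\frac{\phi^2}{\Phi(1-\Phi)}\approx1.80639.$$

Projecting $\psi_G=Q_G$ onto this half-space gives

$$e(G)\le1-\frac{(b-\sqrt\pi)^2}{\pi^2/3-2\sqrt\pi\,b+\pi}\approx0.959.$$

The entire class of convex losses can thus add less than half a percentage point.

**Example 2 (one-way adaptation).** Let $F$ have density $\exp(-|x|)/2$, let $G=N(0,1)$, and write $\varphi_s(u)=\operatorname{sign}(u-1/2)=\psi_F(u)$.

Full efficiency on the shape of $F$ forces $\langle\varphi_2,d\rangle\le0$, where $d=\sqrt{2/\pi}\,Q_F-\Phi^{-1}$. The function $d$ is odd about $1/2$ and integrates to zero over $(1/2,1)$. As a function of $\Phi^{-1}(u)\ge0$, it is strictly convex and vanishes at zero. Hence $\int_u^1d>0$ for all $u\in(0,1)\setminus\{1/2\}$. By (F1) in the Appendix, $\varphi_2$ must be a multiple of $\varphi_s$. The normal efficiency is therefore at most $2/\pi$, which absolute deviation already attains.

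In the opposite direction, use $\Phi^{-1}$ for $G$ and $\varphi_s+\tfrac32Q_F$ for $F$. With $b'=\langle Q_F,Q_G\rangle\approx1.3878$, inequality (5) reads $b'(\sqrt{2/\pi}+\tfrac32b')\le4$, and its left side is approximately $3.996$. A convex loss can therefore be fully efficient for normal errors and have efficiency $25/34\approx0.735$ for double exponential errors. The only rank loss that is fully efficient for normal errors attains $2/\pi\approx0.637$ there.

## 5 Conclusions and discussions

Rank losses are attractive because their gradients are pivotal. Theorem 2 shows that giving up pivotality while retaining convexity buys no uniform gain in efficiency. Theorem 1 gives the exact trade-offs, and Corollary 1 and Theorem 3 show how far they fall short of adaptation.

The results concern first-order efficiency of losses that depend on the residuals alone. They do not cover losses constructed from $\mathbf X$ or from a pilot fit. The negative results rule out uniform improvements over any class of designs containing the Gaussian ones, but attainability has been proved only for Gaussian designs. Finite variance is used in the proofs, and we do not know whether Theorem 2 extends to distributions such as the Cauchy.

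## Appendix: Proofs

For $a\in\mathcal H$, write $H_a(u)=-\int_0^ua$. We use four elementary facts.

(F1) By Fubini's theorem, $\langle a,g\rangle=\int H_a\,dg$ for $g\in\mathcal C$. If $a\in\mathcal C\setminus\{0\}$, then $H_a$ is concave and positive on $(0,1)$. Thus two nonzero members of $\mathcal C$ have positive inner product. Also $H_{\psi_F}=f\circ Q_F$, so $\rho(\varphi,F)\ge0$, with strict inequality if $f$ is everywhere positive.

(F2) A distribution $F\in\mathcal F$ is log-concave exactly when $\psi_F\in\mathcal C$. Every $\psi\in\mathcal C\setminus\{0\}$ arises from one such distribution, determined by $Q_F'=1/H_\psi$.

(F3) For $Q\in\mathcal C$ and $\alpha>0$, let $Q^\alpha$ be the quantile function of $V=Q(U)+\alpha W$, with $U$ uniform and $W$ an independent standard normal variable. The law of $V$ belongs to $\mathcal F$ and has a positive density, and $\|Q^\alpha-Q\|\le\alpha$. Since $\{U\le u\}$ is not a sublevel set of $V$, we have $\int_0^uQ^\alpha<\mathrm E(V;U\le u)=\int_0^uQ$ for $0<u<1$. By (F1), $\langle\varphi,Q^\alpha\rangle>\langle\varphi,Q\rangle$ for every $\varphi\in\mathcal C\setminus\{0\}$.

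(F4) Let $Q\in\mathcal C$ be the quantile function of a continuous distribution. The functions $v=\xi(Q)-\int_0^1\xi(Q)$, with $\xi\in C_c^1(\mathbb R)$, are dense in $\mathcal H$. For each of them, $Q+sv\in\mathcal C$ when $|s|$ is small.

**Proof of Lemma 1.** Reparametrize by $O\Sigma^{1/2}(\boldsymbol\beta-\boldsymbol\beta_0)$, where $O$ is orthogonal with first row proportional to $\mathbf a^T\Sigma^{-1/2}$. We may then assume that $\boldsymbol\beta_0=\mathbf 0$, that $\mathbf X=(\mathbf x,\mathbf Z)$ is standard Gaussian, and that the contrast is the first coordinate. The first coordinates of the minimizers are the minimizers of $w\mapsto M_n(\boldsymbol\epsilon-w\mathbf x)$.

Fix $t\in\mathbb R$, and put $w=t/\sqrt n$ and $\mathbf r=\boldsymbol\epsilon-w\mathbf x$. The vector $\mathbf r$ has a density and is independent of $\mathbf Z$, so $M_n$ is almost surely differentiable at $\mathbf r$. The derivative in $w$ has the sign of $-\mathbf x^T\boldsymbol\nu(\mathbf r)$.

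Each pair $(x_i,r_i)$ has density $\phi(x)f(r+wx)$. Compare it with the density $f(r)\phi(x+w\ell_F(r))$. Both $\sqrt f$ and $\sqrt\phi$ have square-integrable derivatives. By dominated convergence, the square roots of both joint densities equal

$$\sqrt{\phi(x)f(r)}\,\{1-wx\ell_F(r)/2\}+o(w)\quad\text{in }L^2(\mathbb R^2).$$

Their squared Hellinger distance is thus $o(1/n)$, and the total variation distance between their $n$-fold products tends to zero. Under the second product law, $\mathbf r$ is a sample from $F$. Given $(\mathbf r,\mathbf Z)$ with $\boldsymbol\nu(\mathbf r)\ne\mathbf 0$, the variable $\mathbf x^T\boldsymbol\nu(\mathbf r)$ is then $N(-tC_n,1)$, where $C_n$ is evaluated at $\mathbf r$.

Let $\pi_n=P\{\boldsymbol\nu(\boldsymbol\epsilon)=\mathbf 0\}$ and $t>0$. Unless the derivative vanishes at $w$ or $-w$, the event $T_n>t$ is the disjoint union of a negative derivative at $w$ and a positive derivative at $-w$. If $\nabla M_n(\mathbf r)=\mathbf 0$, then $w$ is a minimizer. Consequently,

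$$P(T_n>t)=2\mathrm E\,\Phi(-tC_n)+O(\pi_n)+o(1),\qquad P(T_n\ge t)\ge\pi_n-o(1).$$

Either condition in the lemma forces $\pi_n\to0$. For the first, let $t\to\infty$ in the last inequality. For the second, note that $C_n=0$ when $\boldsymbol\nu=\mathbf 0$. This proves the stated expansion and the sufficiency.

For necessity, put $\kappa=\sqrt{eI(F)}$. If $\limsup P(C_n<c)=\eta>0$ for some $c\in(0,\kappa)$, then (3) gives $\eta\Phi(-tc)\le\Phi(-t\kappa)$ for all $t>0$. This fails for large $t$. □

**Proof of Lemma 2.** Use the same reparametrization and take $\|\varphi\|=1$, so that $D_\varphi$ is $n^{-1/2}$-Lipschitz. Recall that the empirical quantile function of a finite-variance sample converges to its population version in expected $L^2$ norm.

Fix $\alpha>0$. On the sphere $\|\mathbf w\|_2=\alpha$, the conditional mean of $D_\varphi(\boldsymbol\epsilon-\mathbf X\mathbf w)$ given $\boldsymbol\epsilon$ does not depend on $\mathbf w$, and it tends in probability to $\langle\varphi,Q_F^\alpha\rangle$. By Gaussian concentration, a deviation of size $\delta$ from that mean has probability at most $2\exp\{-n\delta^2/(2\alpha^2)\}$. The sphere has a $\delta$-net with at most $(1+2\alpha/\delta)^p=\exp\{o(n)\}$ points, and $\|\mathbf X\|_{\rm op}\le3\sqrt n$ with probability tending to one. The convergence is therefore uniform on the sphere.

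By (F3), the limit exceeds $\langle\varphi,Q_F\rangle$, which is the limit at $\mathbf w=\mathbf 0$. Convexity places all minimizers inside the sphere with probability tending to one. As $\alpha$ is arbitrary, the first claim follows.

The same argument shows that a residual $\tilde{\mathbf r}$ from the fit on $\mathbf Z$ alone satisfies $\|\tilde{\mathbf r}-\boldsymbol\epsilon\|_2=o_P(\sqrt n)$. Put $\mathbf y=n\nabla M_n(\boldsymbol\epsilon)$. For every $\mathbf z$,

$$D_\varphi(\tilde{\mathbf r}+\mathbf z)\ge M_n(\boldsymbol\epsilon+\mathbf z)\ge D_\varphi(\tilde{\mathbf r})+\mathbf y^T\mathbf z/n.$$

In particular, $\|\mathbf y\|_2\le\sqrt n$. For $\xi\in C_c^1$ and small fixed $|s|$, the map $x\mapsto x+s\xi(x)$ preserves ranks. Hence

$$s\,\mathbf y^T\xi(\boldsymbol\epsilon)/n\le D_\varphi(\boldsymbol\epsilon+s\xi(\boldsymbol\epsilon))-D_\varphi(\boldsymbol\epsilon)+o_P(1)=s\langle\varphi,\xi(Q_F)\rangle+o_P(1).$$

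Using both signs of $s$ gives $\mathbf y^T\xi(\boldsymbol\epsilon)/n\to\langle\varphi,\xi(Q_F)\rangle$ in probability. By density and the bound on $\mathbf y$, this extends to every $\xi\in L^2(F)$. Taking $\xi=\varphi\circ F$ shows that $\|\mathbf y\|_2/\sqrt n\to1$. Taking $\xi=\ell_F$ then gives $C_n(F)\to\langle\varphi,\psi_F\rangle$, and Lemma 1 applies. □

**Proof of Lemma 3.** Put $\kappa_G=\sqrt{e_L(G)I(G)}$. By Lemma 1, there are $\delta_n\to0$ and, for each $n$, a realization of $\mathbf Z$ such that

$$\sum_{G\in\mathcal A}P\{C_n(G)<\kappa_G-\delta_n\mid\mathbf Z\}\le\delta_n.$$

Fix these realizations, so that $M_n$ is deterministic.

For independent samples $\boldsymbol\epsilon,\boldsymbol\epsilon'$ from $G$, finite variance gives $\mathrm E\max_i(\epsilon_i-\epsilon_i')^2=o(n)$. Choose positive $\eta_n\to0$ such that this expectation is at most $n\eta_n^2$ for all $G\in\mathcal A$. For large $n$, let $m_G$ be an $\eta_n$-quantile of $M_n(\boldsymbol\epsilon)$ under $G$. Pass to a subsequence along which the same $F\in\mathcal A$ maximizes $m_G$.

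Let $d(\cdot)$ be the distance to the closed convex set $V_n=\{M_n\le m_F\}$. It is convex and $1$-Lipschitz. Let $\mathbf y$ be a subgradient of $d$ at $\boldsymbol\epsilon$, and let $\boldsymbol\epsilon^{(i)}$ have $\epsilon_i$ replaced by $\epsilon_i'$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives, under each $G\in\mathcal A$,

$$\operatorname{Var}d(\boldsymbol\epsilon)\le\sum_i\mathrm E\{d(\boldsymbol\epsilon)-d(\boldsymbol\epsilon^{(i)})\}_+^2\le\mathrm E\sum_iy_i^2(\epsilon_i-\epsilon_i')^2\le n\eta_n^2.$$

Since $P\{d(\boldsymbol\epsilon)=0\}\ge\eta_n$, the variance is at least $\eta_n\{\mathrm E\,d(\boldsymbol\epsilon)\}^2$. Therefore

$$\mathrm E\,d(\boldsymbol\epsilon)\le\sqrt{n\eta_n}. \tag{6}$$

Now take $\epsilon_i=Q_F(U_i)$ with independent uniform $U_i$. Define $\varphi_n\in L^2(0,1)$ by

$$\langle\varphi_n,a\rangle=n^{-1/2}\,\mathrm E\sum_i\nu_i(\boldsymbol\epsilon)a(U_i),\qquad a\in L^2(0,1).$$

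The Cauchy–Schwarz inequality gives $\|\varphi_n\|\le1$, and location invariance gives $\varphi_n\in\mathcal H$. Since $\mathrm EC_n(F)^2\le I(F)$, we have $\langle\varphi_n,\psi_F\rangle=\mathrm EC_n(F)\ge\kappa_F-o(1)$.

Let $a$ be any function such that $a(U_1)$ has a law in $\mathcal A$. On the event $M_n(\boldsymbol\epsilon)\ge m_F$, convexity gives $\boldsymbol\nu(\boldsymbol\epsilon)^T(\mathbf z-\boldsymbol\epsilon)\le0$ for all $\mathbf z\in V_n$. On that event, therefore,

$$\boldsymbol\nu(\boldsymbol\epsilon)^T\{a(\mathbf U)-\boldsymbol\epsilon\}\le d(a(\mathbf U)).$$

The complement has probability at most $\eta_n$. Applying (6) on the event and the Cauchy–Schwarz inequality on its complement yields

$$\langle\varphi_n,a-Q_F\rangle\le\sqrt{\eta_n}\,(1+\|a-Q_F\|).$$

A weak subsequential limit $\varphi$ thus satisfies $\|\varphi\|\le1$, $\langle\varphi,\psi_F\rangle\ge\kappa_F$ and $\langle\varphi,a\rangle\le\langle\varphi,Q_F\rangle$ for every such $a$. This includes $a=Q_G$.

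Finally, for $u<v$, obtain $a$ from $Q_F$ by exchanging its values on $(u,u+h)$ and $(v,v+h)$. Divide the last inequality by $h$ and let $h\downarrow0$. At Lebesgue points of $\varphi$ where $Q_F$ is continuous, this gives $\{\varphi(v)-\varphi(u)\}\{Q_F(v)-Q_F(u)\}\ge0$. Since $Q_F$ is strictly increasing, $\varphi\in\mathcal C$. □

**Proof of Theorem 1.** (i) If $F_*$ is not specified, choose it in $\mathcal G$. Put $\mathcal G_*=\mathcal G\cup\{F_*\}$ and, for $c>0$,

$$S_F(c)=\{\varphi\in\mathcal C:\ \|\varphi\|\le1,\ \langle\varphi,\psi_F\rangle\ge\sqrt c\,\|\psi_F\|\}.$$

This set is weakly compact, excludes zero, and depends on $F$ only through its shape.

Apply Lemma 3 to a finite subset of $\mathcal G_*$, declare the selected distribution largest, remove it, and repeat. This produces a linear order $\preceq$ and scores $\varphi_F\in S_F(e_L(F))$ such that

$$G\preceq F\quad\Longrightarrow\quad\langle\varphi_F,Q_G\rangle\le\langle\varphi_F,Q_F\rangle. \tag{7}$$

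For each finite subset, these requirements define a closed subset of the compact product space $\{0,1\}^{\mathcal G_*\times\mathcal G_*}\times\prod_FS_F(e_L(F))$. By the finite intersection property, one order and one family of scores satisfy (7) on all of $\mathcal G_*$.

For $F\in\mathcal G\setminus\{F_*\}$, put $s_F=\sup\{s>0:sF\preceq F_*\}$. The set is bounded, because its members satisfy $s\langle\varphi_{F_*},Q_F\rangle\le\langle\varphi_{F_*},Q_{F_*}\rangle$. It contains all small $s$, because $F_*\preceq sF$ implies

$$s\|Q_F\|\ge\min_{\varphi\in S_F(e(F))}\langle\varphi,Q_{F_*}\rangle>0,$$

by (F1) and compactness. Let $\bar\varphi_F\in S_F(e(F))$ be a weak cluster point of $\varphi_{sF}$ as $s\downarrow s_F$. Also set $s_{F_*}=1$ and $\bar\varphi_{F_*}=\varphi_{F_*}$.

Apply (7) to $tG\preceq F_*\preceq sF$, and pass to the limit in $t\to s_G$ and $s\to s_F$. Here we keep $t=1$ if $G=F_*$, and $s=1$ if $F=F_*$. We obtain

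$$s_G\langle\bar\varphi_F,Q_G\rangle\le s_F\langle\bar\varphi_F,Q_F\rangle,\qquad F,G\in\mathcal G_*.$$

The scores $g_F=\bar\varphi_F/(s_F\langle\bar\varphi_F,Q_F\rangle)$ have the required correlations and satisfy $\langle g_F,Q_G\rangle\le1/s_G=\langle g_G,Q_G\rangle$.

(ii) Choose unit-variance representatives $F_1,F_2,\ldots$ of the shapes, with quantile functions $Q_j$. Put $g_{j,m}=g_{F_j}+Q_j/m$. Since $\langle Q_i,Q_j\rangle<1$ for $i\ne j$,

$$\langle g_{i,m},Q_j\rangle<\langle g_{j,m},Q_j\rangle,\qquad i\ne j. \tag{8}$$

Fix $m$, let $L^{(m)}=\max_{i\le m}D_{g_{i,m}}$, and suppose the errors follow $F_j$ with $j\le m$. By Lemma 2, the residual quantile functions at the minimizers of $D_{g_{j,m}}$ converge to $Q_j$ in $L^2$, uniformly in probability. By (8), with probability tending to one, $L^{(m)}=D_{g_{j,m}}$ at all those minimizers. Since $L^{(m)}\ge D_{g_{j,m}}$ everywhere, the two losses then have the same minimizers.

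Hence $e_{L^{(m)}}(F_j)=\rho(g_{j,m},F_j)^2$, whose limit as $m\to\infty$ is at least $e(F_j)$. A diagonal choice of $m=m_n\to\infty$ gives (3) with $e=e(F_j)$ for every $j$ and every rational $t>0$, and hence for all $t>0$. Scale equivariance extends the conclusion to $\mathcal G$. □

**Proof of Corollary 1.** Suppose the efficiency is one throughout the shapes of $F$ and $G$. By (4), $g_F$ and $g_G$ are positive multiples of $\psi_F$ and $\psi_G$, so both likelihood scores belong to $\mathcal C$. Write $J_F=H_{\psi_F}$ and $J_G=H_{\psi_G}$. By (5), (F1) and (F2),

$$1\ge\langle\psi_F,Q_G\rangle\langle\psi_G,Q_F\rangle=\int_0^1\frac{J_F}{J_G}\,du\int_0^1\frac{J_G}{J_F}\,du.$$

By the equality case of the Cauchy–Schwarz inequality, $J_F/J_G$ is constant. Thus $Q_F$ and $Q_G$ are proportional, and the shapes coincide. For a positively homogeneous loss, $e_L$ is constant on each shape, which gives the second statement. □

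**Proof of Theorem 2.** Take $\|\varphi_0\|=1$, and let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $\varphi_0^\perp$. Fix $F_*\in\mathcal F$. We must show that $e_L(F_*)\le\rho(\varphi_0,F_*)^2$, and may assume $e_L(F_*)>0$.

*Step 1: a population loss.* Apply Theorem 1(i) with $\mathcal G=\{F:\rho(\varphi_0,F)>0\}$, $e(F)=\rho(\varphi_0,F)^2$ and the distinguished distribution $F_*$. Define

$$R(Q)=\sup_{F\in\mathcal G_*}\langle g_F,Q\rangle,\qquad Q\in\mathcal C.$$

By (4), $R(Q_F)=\langle g_F,Q_F\rangle$ for $F\in\mathcal G_*$. By (F1) and (F3), $Q^\alpha$ is the quantile function of a member of $\mathcal G$, and $R(Q)\le R(Q^\alpha)<\infty$.

For $a\in\mathcal H$ with increasing rearrangement $a^\uparrow$, the rearrangement inequality gives $\sup_F\langle g_F,a\rangle\le R(a^\uparrow)<\infty$. The uniform boundedness principle yields $b_0=\sup_F\|g_F\|<\infty$. Thus $R$ is Lipschitz, and its supremum is attained on the weak closure $\Gamma\subset\mathcal C$ of $\{g_F\}$.

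For every $F\in\mathcal F$, there is $g\in\Gamma$ such that

$$\langle g,Q_F\rangle=R(Q_F),\qquad \langle g,\psi_F\rangle\ge\|g\|\langle\varphi_0,\psi_F\rangle. \tag{9}$$

For $F\in\mathcal G$, take $g=g_F$. Otherwise $\langle\varphi_0,\psi_F\rangle=0$, and any maximizer works by (F1).

We claim that $R$ is constant on the closed set $\mathcal S=\{Q\in\mathcal C:\langle\varphi_0,Q\rangle=1\}$. Steps 2–4 prove this by contradiction.

*Step 2: a variational problem.* Let $h(Q)$ be the differential entropy of the law of $Q(U)$, with $h(Q)=-\infty$ if that law has no density. It equals $\tfrac12\log(2\pi)+\tfrac12\|Q\|^2$ minus the relative entropy with respect to $N(0,1)$. Hence $h$ is upper semicontinuous on $\mathcal C$.

By concavity, $H_{\varphi_0}(u)\ge c_0\min(u,1-u)$ for some $c_0>0$. By (F1), every $Q\in\mathcal S$ satisfies $\int_0^1|Q-Q(1/2)|\le1/c_0$. The maximum entropy property of the double exponential law gives

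$$h^*=\sup_{\mathcal S}h\le1+\log(2/c_0).$$

Suppose $R(Q_-)<r_0<R(Q_+)$ for some $Q_-,Q_+\in\mathcal S$ and some $r_0$. By (F3) and rescaling, we may assume $h(Q_+)>-\infty$. Choose a bounded, nondecreasing $C^1$ function $\omega$ with bounded derivative such that $\omega=0$ on $(-\infty,r_0]$ and $\omega(R(Q_+))>h^*-h(Q_+)$. Then $\Psi=h+\omega\circ R$ is upper semicontinuous and bounded above on $\mathcal S$, and $\sup_{\mathcal S}\Psi>h^*$.

Fix $\delta\in(0,1/4)$. Choose $\bar Q\in\mathcal S$ with $\Psi(\bar Q)>\max(h^*,\sup_{\mathcal S}\Psi-\delta)$, and put $\eta=\delta/(1+\|\bar Q\|)$. Since $\mathcal S$ is complete, Ekeland's principle provides $Q\in\mathcal S$ with $\Psi(Q)\ge\Psi(\bar Q)+\eta\|Q-\bar Q\|$ and

$$\Psi(\tilde Q)\le\Psi(Q)+\eta\|\tilde Q-Q\|\quad\text{for all }\tilde Q\in\mathcal S. \tag{10}$$

The first property implies that $h(Q)$ is finite and that

$$R(Q)>r_0,\qquad \eta(1+\|Q\|)\le2\delta. \tag{11}$$

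*Step 3: the first-order condition.* Let $F$ be the law of $Q(U)$, which has a density. For $\xi$ and $v$ as in (F4) and small $|s|$, put

$$Q_s=\frac{Q+sv}{1+s\langle\varphi_0,v\rangle}\in\mathcal S,\qquad \tilde v=v-\langle\varphi_0,v\rangle Q.$$

Then $Q_s=Q+s\tilde v+O(s^2)$ in $\mathcal H$. A change of variables gives

$$h(Q_s)-h(Q)=\int\log(1+s\xi')\,dF-\log(1+s\langle\varphi_0,v\rangle).$$

Insert $Q_s$ into (10), use the Lipschitz property of $\omega\circ R$, and let $s\to0$ from both sides. This gives $|\int\xi'\,dF|\le c_1(\int\xi^2\,dF)^{1/2}$, with $c_1$ independent of $\xi\in C_c^1$. Such a bound holds exactly when $F$ has an absolutely continuous density with finite Fisher information (Huber and Ronchetti, 2009, Theorem 4.2). Hence $F\in\mathcal F$.

Write $\psi=\psi_F$. Since $\int\xi'\,dF=\langle\psi,v\rangle$ and $\langle\psi,Q\rangle=1$, we have $h(Q_s)-h(Q)=s\langle\psi,\tilde v\rangle+O(s^2)$. Take $g$ from (9), so that $R(Q_s)\ge R(Q)+\langle g,Q_s-Q\rangle$. Put $\mu=\omega'(R(Q))\ge0$. As $\omega$ is nondecreasing, (10) gives

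$$s\langle\psi+\mu g,\tilde v\rangle\le\eta|s|\,\|\tilde v\|+o(s).$$

Thus $|\langle\psi+\mu g,\tilde v\rangle|\le\eta\|\tilde v\|$. By density this holds for all $v\in\mathcal H$. Taking $v\perp\varphi_0$ yields

$$\|\Pi\psi+\mu\Pi g\|\le\eta. \tag{12}$$

*Step 4: use of the efficiency bound.* Put $c=\langle\varphi_0,\psi\rangle\ge0$. By (9),

$$\langle\Pi\psi,\Pi g\rangle=\langle\psi,g\rangle-c\langle\varphi_0,g\rangle\ge c\,(\|g\|-\langle\varphi_0,g\rangle)\ge0. \tag{13}$$

The two terms in (12) therefore cannot cancel, and $\|\Pi\psi\|\le\eta$. Since $1=\langle\psi,Q\rangle=c+\langle\Pi\psi,Q\rangle$, (11) gives $c\ge1/2$. Using (13) again,

$$\|\Pi g\|^2\le2b_0(\|g\|-\langle\varphi_0,g\rangle)\le4b_0\eta\|\Pi g\|.$$

Hence $\|\Pi g\|\le4b_0\eta$. As $Q-Q_-$ is orthogonal to $\varphi_0$,

$$0<r_0-R(Q_-)<R(Q)-R(Q_-)\le\langle\Pi g,Q-Q_-\rangle\le8b_0\delta(1+\|Q_-\|).$$

Letting $\delta\to0$ gives a contradiction, and the claim follows.

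*Step 5: conclusion.* By homogeneity and (F1), $R=c_2\langle\varphi_0,\cdot\rangle$ on $\mathcal C$ for some $c_2>0$. The linear functional $\langle c_2\varphi_0-g_{F_*},\cdot\rangle$ is nonnegative on $\mathcal C$ and vanishes at $Q_{F_*}$. By (F4), it vanishes on $\mathcal H$. Thus $g_{F_*}=c_2\varphi_0$, and $\sqrt{e_L(F_*)}\le\rho(g_{F_*},F_*)=\rho(\varphi_0,F_*)$. □

**Proof of Theorem 3.** For least squares, $\boldsymbol\nu(\boldsymbol\epsilon)$ is the normalized residual of $\boldsymbol\epsilon$ after projection on $(\mathbf 1,\mathbf Z)$. The projected part has expected squared norm $p\sigma^2(F)=o(n)$. Hence $C_n(F)\to1/\sigma(F)$, and $e_L(F)=1/\{\sigma^2(F)I(F)\}\ge1/B$ on $\mathcal L_B$.

For the upper bound, suppose that $e_L\ge e>1/B$ on $\mathcal L_B$ for a constant $e\le1$. Choose $A>0$ with $1/e<1+A^2<B$. All limits below are as $K\to\infty$, uniformly in $k\le K$.

*Step 1: a finite family.* Let $\tau_v=1-v^{-1}1_{(0,v)}\in\mathcal C$. Direct calculation gives, for $g\in\mathcal H$,

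$$H_{\tau_v}(u)=\min\{u(1-v)/v,\,1-u\},\qquad \langle\tau_v,\tau_w\rangle=\frac1{\max(v,w)}-1,\qquad \langle g,\tau_v\rangle=\frac{H_g(v)}v.$$

Put $\theta=(K\log K)^{-1/2}$, $v_k=K^{-6k}$, $j_k=\theta\sqrt{v_k}$ and $\delta_k=j_k^2/A^2$. For $1\le k\le K$, define

$$\psi_0=\Phi^{-1}+\sum_{l=1}^Kj_l\tau_{v_l},\qquad \psi_k=\psi_0-j_k\tau_{v_k}+j_k\tau_{\delta_k}.$$

These functions belong to $\mathcal C$. By (F2), they determine log-concave distributions $F_k$, with quantile functions $Q_k$ and $J_k=H_{\psi_k}=1/Q_k'$.

Any sum of distinct terms $j_l\tau_{v_l}$ has squared norm at most $\theta^2\sum_{l,l'}K^{-3|l-l'|}\le2/\log K$. Also $\|j_k\tau_{\delta_k}\|^2=A^2(1-\delta_k)$. The normal function $J_N=H_{\Phi^{-1}}$ satisfies $J_N(u)\le u\sqrt{2\log(1/u)}$, so $\langle\Phi^{-1},j_k\tau_{\delta_k}\rangle\to0$. It follows that $\psi_0\to\Phi^{-1}$ in $\mathcal H$ and that $I(F_k)\to1+A^2$ for $k\ge1$.

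Since $J_N\le J_k\le J_N+\sum_lj_l$, dominated convergence gives $Q_k\to\Phi^{-1}$ in $\mathcal H$. Thus $F_0,\ldots,F_K\in\mathcal L_B$ for large $K$.

Take their scores $g_0,\ldots,g_K$ from Theorem 1(i), multiplied by a common factor so that $\|g_0\|=1$. By (4),

$$\|g_k\|\ge\langle g_0,Q_k\rangle/\|Q_k\|\ge\sqrt e-o(1), \tag{14}$$

and $\langle g_k,Q_0-Q_k\rangle\le\langle g_0,Q_0-Q_k\rangle$. By (F1), the latter inequality says that

$$\int_0^1H_{g_k}\Delta_k\le\int_0^1H_{g_0}\Delta_k,\qquad \Delta_k=\frac1{J_0}-\frac1{J_k}. \tag{15}$$

For large $K$ we have $\delta_k<v_k$, so $\Delta_k$ is nonnegative and vanishes on $[v_k,1)$.

*Step 2: the right side of (15).* Hardy's inequality gives $\int_0^1\{H_{g_0}(u)/u\}^2du\le4$. Fix $k\in\{1,\ldots,K\}$ for which $(v_{k+1},v_k)$ contributes at most $4/K$ to this integral. On $(0,v_k)$, we have $J_0(u)\ge\theta u/(2\sqrt{v_k})$. The Cauchy–Schwarz inequality gives

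$$\int_0^1H_{g_0}\Delta_k\le\frac{2\sqrt{v_k}}\theta\left(2\sqrt{v_k/K}+2\sqrt{v_{k+1}}\right)\le\frac{8v_k}{\theta\sqrt K}.$$

*Step 3: the left side of (15).* For $u\in[\delta_k,v_k]$ and large $K$,

$$J_0(u)\le u\sqrt{2\log(1/\delta_k)}+\sum_{l\le k}\frac{\theta u}{\sqrt{v_l}}+\sum_{l>k}j_l\le\frac{4\theta u}{\sqrt{v_k}}.$$

Indeed, the three terms are at most $1$, $2$ and $1$ times $\theta u/\sqrt{v_k}$, respectively. The last bound uses $2K^{-3}\le\theta^2/A^2$.

On the same interval, $J_k\ge j_k/2$, and concavity gives $H_{g_k}\ge H_{g_k}(\delta_k)/2$. Therefore, for large $K$,

$$\int_0^1H_{g_k}\Delta_k\ge\frac{H_{g_k}(\delta_k)\sqrt{v_k}}{2\theta}\left(\frac14\log\frac{A^2}{\theta^2}-2\right)\ge\frac{H_{g_k}(\delta_k)\sqrt{v_k}\,\log K}{16\,\theta}.$$

Combining the two bounds gives $H_{g_k}(\delta_k)\le128j_k/\sqrt{\log K}$. Equivalently,

$$\langle g_k,j_k\tau_{\delta_k}\rangle\le128A^2/\sqrt{\log K}\to0.$$

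Since $\|\psi_k-j_k\tau_{\delta_k}\|\to1$, this and (14) imply

$$\sqrt e\le\rho(g_k,F_k)\le(1+A^2)^{-1/2}+o(1).$$

This contradicts the choice of $A$. □
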